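\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\tilde f}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title{Stationary Behavior of Constant Stepsize SGD at Degenerate Nonconvex Minima: A Universality Theorem}
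\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant stepsize $\alpha$, stochastic gradient descent (SGD) fluctuates around the minimizer in a stationary regime. The work of Chen, Mou and Maguluri suggests that, as $\alpha\to0$, the stationary distribution depends on the noise only through its covariance and agrees with that of a diffusion, even if the minimum is degenerate and the limit is not Gaussian. At degenerate minima, the published proofs cover special classes of convex objectives. We prove this principle for smooth objectives whose only critical point has finite order. This allows every isolated analytic singularity, in every dimension. The noise may be discrete, anisotropic and state dependent. If the objective grows at least like the $p$-th power of the distance to the minimizer, the two stationary distributions differ by at most $\alpha^{1/p-o(1)}$ on convex sets. Hence they have the same scaling limits under every affine normalization. No convexity, reversibility or bound on the mixing time is needed. The main new tool is deterministic: on a polynomial of given degree, $n$ steps of noisy gradient descent raise the objective by at most $\alpha$ times a power of $\log n$, whatever the coefficients are.
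\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is often run with a stepsize that stays constant for a long time. The iterates then form a Markov chain, and the long-run error of the algorithm is described by a stationary distribution of this chain. For a fixed stepsize, that distribution depends on the whole law of the gradient noise. This paper asks how much of this dependence survives when the stepsize is small.

To be specific, let $f:\R^d\to\R$ have minimizer $x^*$, and consider
\begin{equation}\label{eq:sgd}
X_{k+1}=X_k+\alpha\big(-\nabla f(X_k)+w(X_k,\xi_k)\big),
\end{equation}
where the samples $\xi_k$ are i.i.d.\ and $w(x,\xi)$ has mean zero and covariance $\Sigma(x)$. Let $X^{(\alpha)}$ follow a stationary distribution of \eqref{eq:sgd}. Chen, Mou and Maguluri \cite{CMM} asked for a scaling function $g$ and a nontrivial random vector $Y$ such that
\[
(X^{(\alpha)}-x^*)/g(\alpha)\Longrightarrow Y\qquad\text{as }\alpha\to0 .
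\]
For strongly convex $f$, the answer is $g(\alpha)=\sqrt\alpha$ with $Y$ Gaussian. For $f(x)=x^4/4$, their experiments showed $g(\alpha)=\alpha^{1/4}$ and a non-Gaussian limit. They explained both cases by viewing the algorithm as an Euler--Maruyama scheme. In unscaled form, the corresponding stochastic differential equation (SDE) is
\begin{equation}\label{eq:sde}
d\hat X_t=-\nabla f(\hat X_t)\,dt+\sqrt\alpha\,\Sigma(\hat X_t)^{1/2}\,dB_t .
\end{equation}
This explanation rests on a universality principle: whatever the right scaling and limit are, they should be those of the stationary distribution of \eqref{eq:sde}.

At a general degenerate minimum, the usual ways to prove such a statement are unavailable. The mass lies along thin curved valleys that branch and pinch at many scales, so there is no single rescaled equation to compare with. For anisotropic noise, \eqref{eq:sde} is in general not reversible and its stationary density is unknown. Finally, mixing can be so slow that one-step errors add up to much more than one within a mixing time. We show that the principle holds nevertheless.

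\subsection{Main Contributions}

\textit{Universality of the Stationary Distribution.} Suppose that $x^*$ is the only critical point of $f$, and that $\nabla f$ vanishes there to finite order. Theorem \ref{thm:main} shows that the stationary distributions of \eqref{eq:sgd} and \eqref{eq:sde} merge at a polynomial rate. They do so uniformly over convex sets. They also do so in total variation after smoothing at the scale of a single step, up to logarithms. Thus the question of \cite{CMM} has the same answer for SGD and for the SDE, even if different directions need different scaling functions.

\textit{A Pathwise Bound on the Ascent of SGD.} Theorem \ref{thm:ascent} concerns gradient descent on a polynomial, perturbed by any sequence whose partial sums have square-root growth. The standard descent inequality lets the objective rise by order $n\alpha$ in $n$ steps. We replace the factor $n$ by a power of $\log n$, with constants that depend only on the dimension and the degree. This bound takes the place of a Lyapunov function in our analysis.

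\subsection{An Illustrative Example}

Let $d\ge3$, let $\Sigma=I$, and put
\[
f_0(x)=(x_1^2-x_2^2-\dots-x_d^2)^2+|x|^6,\qquad f=3(1+f_0)^{1/3}-3 .
\]
The cube root only serves to bound the Hessian; near the origin $f=f_0+O(f_0^2)$. Since $x\cdot\nabla f_0\ge6|x|^6$, the origin is the only critical point. The SDE has stationary density proportional to $e^{-2f/\alpha}$. Substituting $x=\alpha^{1/6}y$ shows that, at scale $\alpha^{1/6}$, this law converges to a distribution on the double cone $y_1^2=y_2^2+\dots+y_d^2$. The limit has density proportional to $|y|^{-1}e^{-2|y|^6}$ with respect to surface measure. The rule in \cite[Condition 3.1]{CMM} sees only the quartic term and selects $g(\alpha)=\alpha^{1/4}$, for which the rescaled laws are not tight.

The two halves of the cone communicate through a neck of size $\alpha^{1/4}$, whose stationary mass has order $\alpha^{(d-2)/12}$. Test the Poincar\'e inequality with $\alpha^{-1/4}x_1$ truncated to $[-1,1]$. This shows that the relaxation time is at least of order $\alpha^{-(d+4)/12}$, an arbitrarily large power of $1/\alpha$ when $d$ is large. One might expect skewed noise to have ample time to shift mass from one half to the other. Theorem \ref{thm:main} shows that it does not: $\alpha^{-1/6}X^{(\alpha)}$ has the limit above for every additive sub-Gaussian noise with covariance $I$. For other covariances we have no formula for the stationary density, but the theorem applies just the same.

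\subsection{Related Literature}

Gaussian limits at nondegenerate minima go back at least to \cite{Pflug}; see \cite{DDB} for the Markov chain viewpoint. The results of \cite{CMM} were made quantitative in \cite{Wang}, which also treats one-dimensional flat convex minima conditionally on two conjectures. For contractive stochastic approximation, Zhang and Xie \cite{ZX} prove a reduction to Gaussian noise, and optimal rates in the differentiable case.

The closest work is that of Zhang, Mao and Mukherjee \cite{ZMM}. They prove weak convergence, without a rate, for convex objectives with $\nabla^2f(x)\asymp|x-x^*|^{m-2}I$ and a homogeneous leading term, and for coordinate-separable sums of such functions. The papers \cite{Wang,ZX,ZMM} allow Markovian noise and weaker moment conditions than we do, but they rely on convexity or contraction. For nonconvex objectives, SDE approximation over finite horizons is developed in \cite{LTE}, and the stationary distribution is described on the exponential scale in \cite{AIMM}. Larsson \cite{Larsson} studies the reversible Langevin diffusion near the zero set of an analytic potential.

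Our geometric input is the theory of Lipschitz stratifications, due to Mostowski \cite{Mos} and Parusi\'nski \cite{Par88,Par94} and extended in \cite{NV,HY}. It has recently been applied to subgradient descent \cite{LS,CS}. A qualitative quasi-descent lemma for inexact methods appears in \cite{BLMP}. Our perturbation lemma for Markov chains is modeled on the bound of O'Cinneide \cite{OC}, which involves the number of states of a finite chain instead of its mixing time.

Section \ref{sec:results} states the two theorems. We prove the pathwise bound in Section \ref{sec:ascent} and the universality theorem in Section \ref{sec:proof}. Section \ref{sec:conclusion} lists what remains open.

\section{Characterizing the Stationary Distribution at a Degenerate Minimum}\label{sec:results}

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The letters $C$ and $c$ denote positive constants that may change from line to line.

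\begin{assumption}\label{as:noise}
The $\xi_k$ are i.i.d.\ and $\E w(x,\xi)=0$ for all $x$. There is a function $\kappa$ with $\E e^{c\kappa(\xi)^2}<\infty$ such that $|w(x,\xi)|\le\kappa(\xi)$ and $|w(x,\xi)-w(y,\xi)|\le\kappa(\xi)|x-y|$. The matrix $\Sigma(x^*)$ is positive definite.
\end{assumption}

The Araki--Yamagami inequality $\|\,|A|-|B|\,\|_{\rm HS}\le\sqrt2\,\|A-B\|_{\rm HS}$ \cite{AY}, applied to the operators $u\mapsto u\cdot w(x,\cdot)$ from $\R^d$ to $L^2$, shows that $\Sigma^{1/2}$ is Lipschitz.

\subsection{SGD for Minimizing a Nonconvex Objective}

\begin{assumption}\label{as:f}
The function $f$ is $C^\infty$, has bounded Hessian, and tends to infinity at infinity. For some $q\ge2$, we have $|\nabla f(x)|\ge c\min(1,|x-x^*|^q)$ for all $x$.
\end{assumption}

We normalize $x^*=0$ and $f(0)=0$. The bound on the Hessian gives $|\nabla f|^2\le Cf$. Hence there is $p\ge2$, for instance $p=2q$, such that
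\begin{equation}\label{eq:growth}
f(x)\ge c\min(1,|x|^p)\qquad\text{for all }x .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:noise} and \ref{as:f} hold, and let $p$ satisfy \eqref{eq:growth}. There is $a>0$ such that the following holds for every $\eta>0$ and all sufficiently small $\alpha$. Both \eqref{eq:sgd} and \eqref{eq:sde} have stationary distributions. Let $X^{(\alpha)}$ and $\hat X^{(\alpha)}$ follow any such distributions, and put $s=\alpha\log^a(1/\alpha)$.
\begin{enumerate}[(1)]
\item We have $\PP(f(X^{(\alpha)})>s)\le e^{-\log^2(1/\alpha)}$, and likewise for $\hat X^{(\alpha)}$.
\item If $\zeta$ is an independent standard normal vector, then
\[
d_{\rm TV}\big(X^{(\alpha)}+s\zeta,\ \hat X^{(\alpha)}+s\zeta\big)\le\alpha^{1/p-\eta}.
\]
\item For every convex Borel set $A$,
\[
\big|\PP(X^{(\alpha)}\in A)-\PP(\hat X^{(\alpha)}\in A)\big|\le\alpha^{1/p-\eta}.
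\]
\end{enumerate}
\end{theorem}

Affine preimages of orthants are convex. So part (3) gives, for arbitrary matrices $M_\alpha$ and vectors $b_\alpha$,
\[
M_\alpha(X^{(\alpha)}-b_\alpha)\Rightarrow Y\qquad\text{if and only if}\qquad M_\alpha(\hat X^{(\alpha)}-b_\alpha)\Rightarrow Y .
\]
In particular, the existence of a scaling limit, the scaling and the limit itself depend on the noise only through $\Sigma(\cdot)$. If $\Sigma\equiv\sigma^2I$, then $\hat X^{(\alpha)}$ has density proportional to $e^{-2f/(\alpha\sigma^2)}$, and the approximation is explicit.

\subsection{Noisy Gradient Descent on a Polynomial}

The next theorem involves no probability and no assumption on critical points.

\begin{theorem}\label{thm:ascent}
For all $d$ and $D$ there is a constant $C$ with the following property. Let $f$ be a polynomial of degree at most $D$ on $\R^d$, and let $x_{k+1}=x_k+\alpha(-\nabla f(x_k)+w_k)$ for $0\le k<n$. Suppose that $\alpha\|\nabla^2f\|\le1$ on the convex hull of the iterates, and that $|w_a+\dots+w_{b-1}|\le\sigma\sqrt{b-a}$ for all $0\le a<b\le n$. Then
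\[
f(x_n)\le f(x_0)+C\alpha\sigma^2\log^C(n+2).
\]
\end{theorem}

\subsection{Regarding the Assumptions}

By the {\L}ojasiewicz inequalities, the lower bound in Assumption \ref{as:f} holds near every isolated local minimum of a real analytic function. For analytic $f$, the assumption therefore puts no restriction on the type of singularity. Its global part keeps the chain near $x^*$. With several wells, the stationary weights are governed by large deviations of the noise \cite{AIMM}, and universality cannot be expected.

For $p=2$ the exponent $1/p$ is optimal. Indeed, take $f(x)=x^2/2$ and additive noise with nonzero third moment. Then $X^{(\alpha)}/\sqrt\alpha$ is uniformly sub-Gaussian with third moment of exact order $\sqrt\alpha$, while $\hat X^{(\alpha)}$ is a centered Gaussian. We do not claim optimality for $p>2$.

\section{Proof of Theorem \ref{thm:ascent}}\label{sec:ascent}

We first describe the idea. Near all but boundedly many of its levels, a polynomial increases at an almost constant rate along some Lipschitz vector field. If a path climbs far, it crosses such a level. During the crossing the field is almost constant, and the path moves against it. The ascent therefore takes place in the remaining directions, and it persists when we subtract a linear function that cancels the slope along the field. After $d$ repetitions no direction remains.

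In this section, constants depend only on $d$ and $D$, and $W$ is a polynomial of degree at most $D$. We may assume $D\ge2$.

\subsection{Vector Fields Adapted to a Polynomial}

We use the following known result.

\begin{proposition}\label{prop:strat}
Let $A$ range over a semialgebraic family of compact $d$-dimensional subsets of $\R^{d+1}$, each with an isolated point. There are semialgebraic families of closed sets $A^0\subset\dots\subset A^d=A$, and one constant $C$ for the whole family, such that:
\begin{enumerate}[(a)]
\item $A^0$ is finite, and each $A^j\setminus A^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold.
\item Let $j\ge1$, and let $u$ be a unit tangent vector to $A^j\setminus A^{j-1}$ at $z$. There is a vector field on $A$ that equals $u$ at $z$, vanishes on $A^0$, is tangent to every $A^i\setminus A^{i-1}$, and has Lipschitz constant at most $C/\dist(z,A^{j-1})$.
\end{enumerate}
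\end{proposition}

Here $(A^j)$ is the uniformly Lipschitz stratification of \cite[Theorem 1.3.5]{HY}; the isolated point ensures $A^0\ne\emptyset$. Part (b) is the extension property of Lipschitz stratifications (\cite{Mos}, \cite[Proposition 1.5]{Par88}), applied to the field that equals $u$ at $z$ and zero on $A^{j-1}$. The extension constant depends only on the dimension and the constants in Mostowski's conditions, which are uniform in the family.

We also use the standard covering bound \cite[Chapter 5]{YC}. In a semialgebraic family of sets of dimension at most $j$, the part of each set in a ball of radius $R$ can be covered by $C(R/r)^j$ balls of radius $r\le R$.

Estimates of the form \eqref{eq:log} below go back to \cite{Par94}.

\begin{lemma}\label{le:frames}
For every $W$ and $R_0>0$ there are $1$-Lipschitz functions $\rho_0\ge\dots\ge\rho_{d-1}\ge0$ on $\R^d$ with the following properties.
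\begin{enumerate}[(1)]
\item For $0<r\le R$, the part of $\{\rho_j\le r\}$ in any ball of radius $R$ can be covered by $C(R/r)^j$ balls of radius $r$.
\item We have $\rho_0\ge\dist(\cdot,S)$ for a set $S$ of at most $C$ points that depends semialgebraically on $(W,R_0)$.
\item Let $|y|\le R_0$, $1\le j\le d$ and $0<r\le\rho_{j-1}(y)$. There are vector fields $v_1,\dots,v_j$ on $B(0,R_0)$, orthonormal at $y$, such that
\begin{equation}\label{eq:log}
\Lip(v_i)\le C/r,\qquad |v_i\cdot\nabla W|\le (C/r)\,|W| .
\end{equation}
For $u\in\R^j$, following the field $\sum_iu_iv_i$ for unit time multiplies each $\rho_k$ by at most $e^{C|u|/r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a dilation and multiplication of $W$ by a positive constant, both semialgebraic in the data, we may assume that $R_0=1$ and $|\nabla W|\le1$ on $B(0,2)$. Apply Proposition \ref{prop:strat} to
\[
A=\{(x,t):|x|\le2,\ t=0\text{ or }t=W(x)\}\cup\{(3,0,\dots,0)\},
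\]
and set $\rho_j(x)=\dist((x,0),A^j)$. Projecting $A^j$ to $\R^d$ gives (1) and (2).

Let $V=(v,\tau)$ be a $K$-Lipschitz field on $A$ that is tangent in the sense of (b). Where $W(x)\neq0$, the two sheets of $A$ are disjoint, so
\[
\tau(x,0)=0,\qquad\tau(x,W(x))=v(x,W(x))\cdot\nabla W(x).
\]
These identities extend to all $x\in B(0,2)$ by continuity, and they are obvious if $W\equiv0$. Comparing the two sheets gives $|v(x,0)\cdot\nabla W(x)|\le2K|W(x)|$. If $z$ is a point of $A^k$ nearest to $(x,0)$, then $(x,0)-z$ is orthogonal to $V(z)$. Hence the upper derivative of $\rho_k^2$ along $v(\cdot,0)$ is at most $2K\rho_k^2$.

It remains to choose the fields. Fix a small $c$, and let $k\ge j$ be the first index with $\rho_k(y)\le c\rho_{k-1}(y)$, where $\rho_d(y)=0$. Then $\rho_{k-1}(y)\ge c^dr$. A point $z\in A^k$ nearest to $(y,0)$ has distance at least $\rho_{k-1}(y)/2$ from $A^{k-1}$. Extend $j$ orthonormal tangent vectors at $z$ by (b). At $(y,0)$ the extensions are horizontal and within $2Cc$ of the original vectors. For small $c$, linear combinations with bounded constant coefficients are orthonormal there. Their restrictions to $t=0$ satisfy (3).
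\end{proof}

\begin{lemma}\label{le:levels}
There is $C_1\ge1$ with the following property. For every $W$ and $y\in\R^d$ there is a set $\cB(W,y)$ of at most $C_1$ real numbers, depending semialgebraically on $(W,y)$. Whenever $0<M\le\dist(\ell,\cB(W,y))$, there is a $C_1$-Lipschitz field $v$ on $\R^d$ such that
\[
v(y)=0,\qquad |v\cdot\nabla W-M|\le C_1|W-\ell| .
\]
\end{lemma}

\begin{proof}
For $\lambda>1$, apply Lemma \ref{le:frames} in $\R^{d+1}$ to the polynomial $(\lambda W(x)-t)|x-y|^2$, with $R_0=\lambda^2$. Let $S_\lambda$ be the resulting finite set. For large $\lambda$, the numbers $t/\lambda$ with $(x,t)\in S_\lambda$ are given by boundedly many semialgebraic functions of $\lambda$. Each has a limit in $[-\infty,\infty]$. Let $\cB(W,y)$ consist of the finite limits and $W(y)$. This is a first-order definition, so the dependence on $(W,y)$ is semialgebraic.

For large $\lambda$ we have $\rho_0(y,\lambda\ell)\ge\lambda M/2$. Part (3) with $j=1$ gives a field $(u,\tau)$ of unit length at $(y,\lambda\ell)$, with Lipschitz constant $K=C/(\lambda M)$. On the hyperplane $t=\lambda\ell$ it satisfies
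\[
\big|(\lambda u\cdot\nabla W-\tau)|x-y|^2+2\lambda(W-\ell)\,u\cdot(x-y)\big|\le K\lambda|W-\ell|\,|x-y|^2 .
\]
Divide by $|x-y|$ and let $x\to y$ from each direction. Since $W(y)\ne\ell$, we get $u(y,\lambda\ell)=0$. After a change of sign, $\tau(y,\lambda\ell)=1$. Now $|u|\le K|x-y|$ on the hyperplane, so $|\lambda u\cdot\nabla W-\tau|\le3K\lambda|W-\ell|$ there.

The fields $v_\lambda=\lambda Mu(\cdot,\lambda\ell)$ are thus $C$-Lipschitz, vanish at $y$, and satisfy $|v_\lambda\cdot\nabla W-M\tau|\le3C|W-\ell|$. As $\lambda\to\infty$, we have $\tau(\cdot,\lambda\ell)\to1$ locally uniformly. The Arzel\`a--Ascoli theorem gives $v$.
\end{proof}

\subsection{Paths with Nearly Constant Objective Value}

\begin{definition}
A \emph{$(W,\sigma)$-path} is a finite sequence with $x_{k+1}=x_k-\nabla W(x_k)+e_k$, such that $\|\nabla^2W\|\le1$ on its convex hull and the sums $e_{a,b}=e_a+\dots+e_{b-1}$ satisfy $|e_{a,b}|\le\sigma\sqrt{b-a}$.
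\end{definition}

For a path with $n$ steps, let $L=\lceil L_0+\log(n+2)\rceil$, where $L_0$ is a large constant. For a time interval $I=[a,b]$, write $|I|=b-a$ and $\diam I=\diam\{x_k:k\in I\}$. Taylor's formula gives
\begin{equation}\label{eq:step}
W(x_{k+1})-W(x_k)\le\tfrac12|e_k|^2-\tfrac12|\nabla W(x_k)|^2 .
\end{equation}
The next lemma is the borderline case of Young's integration estimate \cite{Young}.

\begin{lemma}\label{le:sum}
Suppose that a $(W,\sigma)$-path satisfies $|x_b-x_a|\le H\sqrt{b-a}$ for all $a<b$, where $H\ge\sigma$. Then every $K$-Lipschitz field $v$ satisfies
\[
\Big|\sum_{k=a}^{b-1}v(x_k)\cdot\nabla W(x_k)-v(x_a)\cdot\big(e_{a,b}-(x_b-x_a)\big)\Big|\le CKLH^2(b-a).
\]
\end{lemma}

\begin{proof}
We have $\sum_{k=a}^{b-1}\nabla W(x_k)=e_{a,b}-(x_b-x_a)$, which has norm at most $2H\sqrt{b-a}$. The quantity to be bounded is therefore $\Delta(a,b)=\sum_{k=a}^{b-1}(v(x_k)-v(x_a))\cdot\nabla W(x_k)$. It vanishes when $b=a+1$. For $a<k<b$,
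\[
|\Delta(a,b)-\Delta(a,k)-\Delta(k,b)|\le2KH^2\sqrt{(k-a)(b-k)}\le KH^2(b-a).
\]
Repeated bisection ends after at most $CL$ rounds.
\end{proof}

\begin{lemma}\label{le:holder}
If $W$ varies by at most $M$ on a $(W,\sigma)$-path, and $M\ge\sigma^2$, then $|x_b-x_a|\le L^C\sqrt{M(b-a)}$ for all $a<b$.
\end{lemma}

\begin{proof}
Subtract a constant so that $|W|\le M$ on the path. By \eqref{eq:step}, each step has length at most $3\sqrt M$. Apply Lemma \ref{le:frames} with $R_0$ so large that all points used below lie in $B(0,R_0)$. Put $\eta=L^{-2}$.

For $1\le j\le d$, say that $I$ has \emph{type $j$} if $\diam I\le\eta\rho_{j-1}(x_k)$ for all $k\in I$. Every interval has type $0$, and each type passes to subintervals. Let $H_j$ be the maximum of $\diam I/\sqrt{|I|}$ over intervals of type $j$ and positive length, or zero if there are none. Put $H_{d+1}=0$. It suffices to prove
\[
H_j\le L^5\max(H_{j+1},\sqrt M),\qquad0\le j\le d .
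\]

Suppose that $H_j>L^5\sqrt M$ is attained on $I=[a,b]$, and let $r=\diam I$. Each step is then shorter than $3r/L^5$. Take fields $v_1,\dots,v_j$ at $x_a$ from Lemma \ref{le:frames}, with radius $r/\eta$. Let $E$ be the span of the $v_i(x_a)$, so that $E=\{0\}$ if $j=0$. For $k\in I$, Lemma \ref{le:sum} and \eqref{eq:log} give
\[
|v_i(x_a)\cdot(x_k-x_a)|\le\sigma\sqrt{|I|}+\frac{C\eta}{r}\,(M+LH_j^2)\,|I|\le\frac{Cr}{L}.
\]
So the projection of this piece of the path to $E^\perp$ has diameter at least $r/2$. In particular $j<d$.

Assume that $\rho_j(x_k)\le\eta r$ for all $k\in I$. Given $u\in E$ with $|u|\le r$, take the combination of the $v_i$ that equals $u$ at $x_a$. Following it from $x_k$ for unit time leads to a point within $C\eta r$ of $x_k+u$. Hence $\rho_j(x_k+u)\le C\eta r$. The projected path has short steps and diameter at least $r/2$, so among the points $x_k+u$ there are $c\eta^{-j-1}$ that are $\eta r$-separated. Lemma \ref{le:frames}(1) allows only $C\eta^{-j}$ such points. This is a contradiction for large $L_0$.

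Therefore $\rho_j(x_k)>\eta r$ for some $k\in I$. Some subinterval containing $k$ has diameter between $\eta^2r/4$ and $\eta^2r/2$. It has type $j+1$, so $H_{j+1}\ge\eta^2H_j/4\ge L^{-5}H_j$.
\end{proof}

\subsection{Bounding the Ascent}

\begin{proof}[Proof of Theorem \ref{thm:ascent}]
The iterates form an $(\alpha f,\alpha\sigma)$-path. It is thus enough to show that $W$ rises by at most $L^C\sigma^2$ along any $(W,\sigma)$-path with $\sigma>0$.

Let $A$ be a large integer, and put $\eta_j=L^{-(d+1-j)A}$ for $0\le j\le d$. Below, $P$ denotes a power of $L$ whose exponent may change from line to line but does not depend on $A$. We fix $A$ so large that $P\eta_{j-1}\le\eta_j$ and $P\eta_d\le1/2$ at each of the finitely many places where this is used.

Suppose that $W$ rises by at least $h_0=L^A\sigma^2/(\eta_0\cdots\eta_d)$. For $j=0,\dots,d$ we construct a height $h_j$, an interval $I_j$ of length $T_j$, orthonormal vectors $u_0,\dots,u_{j-1}$, a vector $g_j$ in their span, and fields $v_0,\dots,v_{j-1}$. With $W_j(x)=W(x)-g_j\cdot x$, they will satisfy:
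\begin{enumerate}[(i)]
\item $W_j$ rises by at least $h_j$ between the endpoints of $I_j$, and $\diam I_j\le P\sqrt{h_jT_j}$.
\item $|g_j|\le P\sqrt{h_j/T_j}$ and $|g_j|\le P\sigma$.
\item For $i<j$, we have $\Lip(v_i)\le P\eta_i/\sqrt{h_jT_j}$. At the points $x_k$ with $k\in I_j$,
\[
|v_i-u_i|\le P\eta_i,\qquad|v_i\cdot\nabla W_j|\le P\eta_i\sqrt{h_j/T_j}.
\]
\end{enumerate}
The heights will obey $h_{j+1}\ge c\eta_jh_j$, so all of them exceed $P\sigma^2$.

For $j=0$ take $g_0=0$. End $I_0$ at the first time when $W\ge W(x_0)+h_0$, and start it at the last earlier time when $W\le W(x_0)$. By \eqref{eq:step}, $W$ varies by at most $3h_0$ on $I_0$. Lemma \ref{le:holder} gives (i). Now suppose that stage $j$ has been constructed.

\emph{Step 1: a fast crossing of a thin band.} The path obeys the recursion for $W_j$ with errors $e_k-g_j$. By \eqref{eq:step} and (ii), each step raises $W_j$ by at most $P\sigma^2$. Let $y$ be the position at the start of $I_j$. The range $[W_j(y),W_j(y)+h_j]$ contains an interval of length $M=ch_j$ at distance at least $M$ from $\cB(W_j,y)$. Divide it into $1/\eta_j$ bands of height $m=\eta_jM$.

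For a band $[\ell,\ell+m]$, consider the time interval that ends when $W_j$ first reaches $\ell+m$ in $I_j$, and starts at the last earlier time with $W_j\le\ell$. The intervals of consecutive bands overlap in at most one step. Also $T_j\ge1/\eta_j$, because a step rises by less than $m$. So the lengths add up to at most $2T_j$. Let $I_{j+1}=[a,b]$ be a shortest such interval, let $\ell$ be its level, and put $T=T_{j+1}$ and $h_{j+1}=m/2$. Then
\begin{equation}\label{eq:ratios}
T\le2\eta_jT_j,\qquad c\,h_j/T_j\le m/T\le P\sigma^2,\qquad mT\le h_jT_j .
\end{equation}
On $I_{j+1}$ we have $|W_j-\ell|\le2m$. Since $\sigma+|g_j|\sqrt T\le P\sqrt m$, this piece is a $(W_j,P\sqrt m)$-path. By Lemma \ref{le:holder}, it satisfies the hypothesis of Lemma \ref{le:sum} with $H=P\sqrt m$. In particular $\diam I_{j+1}\le P\sqrt{mT}$.

\emph{Step 2: a new direction.} Let $v$ be the field of Lemma \ref{le:levels} for $W_j$, $y$, $\ell$ and $M$. By (i), $|v(x_a)|\le P\sqrt{h_jT_j}$. By (iii), there are coefficients $|\beta_i|\le P\sqrt{h_jT_j}$ such that the field $\bar v=v-\sum_{i<j}\beta_iv_i$ is orthogonal to $u_0,\dots,u_{j-1}$ at $x_a$. Using (iii) again, and $P\eta_i\le\eta_j$ for $i<j$, we get
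\begin{equation}\label{eq:vbar}
\Lip(\bar v)\le C,\qquad|\bar v\cdot\nabla W_j-M|\le C\eta_jM\quad\text{on }I_{j+1}.
\end{equation}
Apply Lemma \ref{le:sum} to $W_j$ and $\bar v$. Its error term is at most $PmT=P\eta_jMT$, and $\bar v(x_a)\cdot g_j=0$. Therefore
\[
\bar v(x_a)\cdot\big(e_{a,b}-(x_b-x_a)\big)\ge MT/2 .
\]
If $j=d$, then $\bar v(x_a)=0$, and we have the desired contradiction. Otherwise, set
\[
v_j=\frac{\bar v}{|\bar v(x_a)|},\qquad u_j=v_j(x_a),\qquad\gamma=\frac{M}{|\bar v(x_a)|},\qquad g_{j+1}=g_j+\gamma u_j .
\]
The last inequality now implies
\begin{equation}\label{eq:downhill}
-u_j\cdot(x_b-x_a)\ge\gamma T/2-\sigma\sqrt T .
\end{equation}

\emph{Step 3: the next stage.} By \eqref{eq:downhill} and the bound on the diameter, $\gamma\le P\sqrt{m/T}$. With \eqref{eq:ratios}, this gives (ii). By \eqref{eq:downhill}, the rise of $W_{j+1}$ over $I_{j+1}$ is at least
\[
m+\gamma^2T/2-\gamma\sigma\sqrt T\ge m-\sigma^2/2\ge h_{j+1},
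\]
which gives (i).

For the new field, $\Lip(v_j)\le C\gamma/M\le P\eta_j/\sqrt{mT}$. Hence $|v_j-u_j|\le P\eta_j$ on $I_{j+1}$, and \eqref{eq:vbar} gives $|v_j\cdot\nabla W_{j+1}|\le P\eta_j\gamma$ there. For $i<j$, replacing $W_j$ by $W_{j+1}$ changes $v_i\cdot\nabla W_j$ by $\gamma|(v_i-u_i)\cdot u_j|\le P\eta_i\gamma$. With \eqref{eq:ratios}, these bounds give (iii).
\end{proof}

\subsection{Descent through Regular Levels}

\begin{definition}
A level $\ell>0$ is \emph{regular} for $W$ on $B(0,R)$ if there is a $C_1$-Lipschitz field $v$ with $v(0)=0$ such that $v\cdot\nabla W\ge\ell/4$ at all points of the ball where $|W-\ell|\le\ell/(8C_1)$.
\end{definition}

This property is unchanged when $W$ and $\ell$ are multiplied by the same positive number. By Lemma \ref{le:levels} with $M=\ell/2$, it holds whenever $\dist(\ell,\cB(W,0))\ge\ell/2$.

\begin{lemma}\label{le:descent}
Consider a $(W,\sigma)$-path in $B(0,R)$ with $W(x_0)\le h_1$. Suppose that $L^C\sigma^2\le h\le h_1$, and that all levels in $[h/2,h_1]$ are regular on this ball. Then $W(x_k)\le h$ whenever $k\ge L^C\big(R^2/h+\log(2h_1/h)\big)$.
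\end{lemma}

\begin{proof}
Let $\ell=W(x_a)\in[h/2,h_1]$, and put $m=L^{-A}\ell$ for a large constant $A$. Take the exponent in the hypothesis large in terms of $A$. Suppose that $|W-\ell|\le m$ for the next $T$ steps. Lemmas \ref{le:sum} and \ref{le:holder} give
\[
\ell T/4\le PR\sqrt{mT}+PmT,
\]
where $P$ is a power of $L$ independent of $A$. For large $A$ this forces $T\le R^2/\ell$. By Theorem \ref{thm:ascent}, $W$ cannot rise by $m$. So it falls below $(1-L^{-A})\ell$ within $R^2/\ell+1$ steps. Summing over the successive levels, we see that $W$ falls below $h/2$ within the stated time. It then stays below $h$, again by Theorem \ref{thm:ascent}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We compare both processes with one Gaussian reference chain. The comparison runs over a horizon slightly longer than the time needed to diffuse a distance $\alpha^{1/p}$. This can be far shorter than the mixing time. We show three things about this horizon. The reference chain has effectively only $\alpha^{-o(1)}$ states. It reaches the minimizer with probability at least $\exp(-\log^C(1/\alpha))$. It approximates both processes with small relative error. A perturbation lemma then shows that these facts suffice.

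From now on, constants may depend on $f$ and the noise, and $\alpha$ is sufficiently small. We may assume $\eta\le1/(4p)$. Put
\[
R=\alpha^{1/p},\qquad\beta=\alpha^\eta,\qquad n=\lceil1/\alpha\rceil,\qquad T=n\lceil\alpha^{-1}R^2\beta^{-2}\rceil .
\]
The symbol $\Lambda$ denotes any fixed power of $\log(1/\alpha)$ with exponent at least $2$. The constants $C$ depend neither on this exponent nor on $\eta$, although the threshold for $\alpha$ does. All paths below have at most $\alpha^{-2}$ steps, so $L\le\Lambda$.

Let $B_\alpha=B(0,\alpha^{1/(2pq)})$. Fix a Taylor polynomial $\tf$ of $f$ at $0$ of such high degree that, on $B_\alpha$,
\[
|f-\tf|+|\nabla f-\nabla\tf|\le\alpha^3,\qquad\tf(x)\ge c|x|^p .
\]
Since $\cB(\tf,0)$ is finite, there is $\ell_0>0$ such that $\dist(\ell,\cB(\tf,0))\ge\ell/2$ for $0<\ell\le\ell_0$. All these levels are regular for $\tf$.

We treat SGD and the sampled diffusion $\hat X_{k\alpha}$ together, and write $X_k$ for either. Both satisfy
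\begin{equation}\label{eq:common}
X_{k+1}=X_k+\alpha\big(-\nabla f(X_k)+w(X_k,\xi_k)\big)+r_k,
\end{equation}
where $w$ obeys Assumption \ref{as:noise} and has covariance $\Sigma$. Given the past, if $|X_k|\le1$, then $|r_k|\le\alpha^2\Lambda^3$ with probability at least $1-e^{-3\Lambda}$. For SGD, $r_k=0$. For the diffusion, $\xi_k$ is the normalized Brownian increment and $w(x,\xi)=\Sigma(x)^{1/2}\xi$. The bound on $r_k$ then follows from the exponential martingale inequality, used first to bound the displacement within the step by $\alpha\Lambda$, and then to bound the remaining stochastic integral.

\subsection{Proof of Theorem \ref{thm:main} (1)}

\begin{lemma}\label{le:confine}
Both processes have stationary distributions. Under each of them, $\PP(f(X)>\alpha\Lambda^C)\le e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $V=e^{\theta f/\alpha}$ for a small constant $\theta$. For SGD, Taylor's formula and the sub-Gaussian bound give
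\[
\E[V(X_1)\mid X_0=x]\le e^{-c|\nabla f(x)|^2+C\alpha}\,V(x)\le(1-\alpha)V(x)+\exp(C\alpha^{1/q-1}).
\]
The second inequality holds because $|\nabla f(x)|^2\le C\alpha$ implies $f(x)\le C\alpha^{1/q}$. In the same way, the generator $\mathcal L$ of \eqref{eq:sde} satisfies $\mathcal LV\le-V+\exp(C\alpha^{1/q-1})$. Both processes are Feller. Hence stationary distributions exist, and each satisfies $\E V\le\alpha^{-1}\exp(C\alpha^{1/q-1})$. Outside $B_\alpha$ we have $f\ge c\alpha^{1/(2q)}$, so $\PP(X\notin B_\alpha)\le\exp(-\alpha^{-1/2})$.

Run the stationary process for $\lfloor\alpha^{-2}\rfloor$ steps. With probability at least $1-e^{-\Lambda}$, it stays in $B_\alpha$, all $|r_k|\le\alpha^2\Lambda^3$, and every sum of $j$ consecutive noise terms has norm at most $\Lambda\sqrt j$. It is then an $(\alpha\tf,\alpha\Lambda^4)$-path. Apply Lemma \ref{le:descent} with $h_1=\alpha\ell_0$ and $h=\alpha^2\Lambda^C$. The required time is at most $\Lambda^C\alpha^{1/(pq)-2}$, which is less than the length of the run. So $f\le\alpha\Lambda^C$ at the last iterate, which has the stationary law.
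\end{proof}

\subsection{A Gaussian Reference Chain}

Let $\Psi_y(z)=z-\alpha\nabla f(y)-\alpha\nabla^2f(y)(z-y)$. Given i.i.d.\ standard normal vectors $\zeta_k$ and deterministic $\mu_k\in[0,1]$, define
\begin{equation}\label{eq:ref}
Z_{k+1}=\Psi_{y_k}(Z_k)-2\alpha\mu_kZ_k+\alpha\Sigma(y_k)^{1/2}\zeta_k,\qquad y_k=Z_{n\lfloor k/n\rfloor}.
\end{equation}
The \emph{reference chain} is the case $\mu_k\equiv0$; nonzero $\mu_k$ will serve as a control. For the reference chain started at $y$, let $\sG(y,\cdot)$ and $\sK(y,\cdot)$ be the laws of $Z_n$ and $Z_T$. Thus $\sK=\sG^{T/n}$. For $y$ near $0$, the law $\sG(y,\cdot)$ is Gaussian, with mean $y+O(|\nabla f(y)|)$ and covariance between $c\alpha I$ and $C\alpha I$. Write $\tf_\mu(x)=\tf(x)+\mu|x|^2$ and $\omega=\alpha^{1-1/(4p)}$.

\begin{lemma}\label{le:ref}
With probability at least $1-e^{-\Lambda}$, the following holds for all $a<b\le T$. If $f(Z_k)+\mu_k|Z_k|^2\le\omega$ for all $k<b$, and $\mu_k=\mu$ for $a\le k<b$, then $Z_a,\dots,Z_b$ is an $(\alpha\tf_\mu,2\alpha\Lambda)$-path in $B_\alpha$. On this event, if $\mu_k\equiv0$ and $f(Z_0)\le\alpha\Lambda$, then
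\begin{equation}\label{eq:good}
f(Z_b)\le\alpha\Lambda^C,\qquad|Z_b-Z_a|\le\alpha\Lambda^C\sqrt{b-a}\qquad(a\le b\le T).
\end{equation}
\end{lemma}

\begin{proof}
Take the event that every sum of $j$ consecutive terms $\Sigma(y_k)^{1/2}\zeta_k$ has norm at most $\Lambda\sqrt j$. Before time $b$ we have $|\nabla f(y_k)|+\mu_k|Z_k|\le C\sqrt\omega$. By Gronwall's inequality, the chain moves by at most $C\sqrt\omega$ within each block of $n$ steps. With \eqref{eq:growth}, this keeps it in $B_\alpha$ up to time $b$. Replacing the linearized gradient by $\nabla\tf(Z_k)$ costs at most $C\alpha\omega$ per step. Since $\omega\sqrt T\to0$, any $j\le T$ of these errors add up to at most $\alpha\sqrt j$. This proves the first claim. The bound on $f(Z_b)$ follows from Theorem \ref{thm:ascent} by induction on $b$. Lemma \ref{le:holder} then bounds the increments.
\end{proof}

\begin{lemma}\label{le:upper}
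There is a measure $\sm$ of total mass at most $\beta^{-2d-1}$ such that $\sK(y,A)\le\sm(A)+1/4$ for all Borel sets $A$ and all $y$ with $f(y)\le\alpha\Lambda$.
\end{lemma}

\begin{proof}
Take the functions $\rho_j$ for $\tf$ and $R_0=1$. On the event \eqref{eq:good}, the chain stays in $B(0,R\Lambda^C)$. Fix $z$ in this ball and $r\in[\sqrt\alpha,R]$. Let $j(r)$ be the number of indices $i$ with $\rho_i(z)\ge r/\beta^2$. Put $t=\lfloor(r/(\alpha\beta\Lambda^{C_2}))^2\rfloor$ for a large constant $C_2$. We claim that, for $t\le k\le T$,
\begin{equation}\label{eq:scale}
\PP\big(Z_k\in B(z,r)\big)\le\Lambda^C\beta^{j(r)}\,\PP\big(Z_{k-t}\in B(z,r/\beta)\big)+2e^{-\Lambda}.
\end{equation}

Suppose that $Z_k\in B(z,r)$ and that the event of Lemma \ref{le:ref} holds. Then $Z_{k-t},\dots,Z_k$ lie in $B(z,r/\beta)$, and their base points $y_i$ lie in $B(z,2r/\beta)$. Take $j(r)$ fields at $z$ from Lemma \ref{le:frames}, with radius $r/\beta^2$. Let $\Pi$ be the orthogonal projection onto the span of their values at $z$. Apply Lemma \ref{le:sum} and \eqref{eq:log} with $W=\alpha\tf$, and replace the values of the fields at $Z_{k-t}$ by those at $z$. This gives
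\[
\big|\Pi\big(e_{k-t,k}-(Z_k-Z_{k-t})\big)\big|\le C(\beta^2/r)(r/\beta)^2=Cr .
\]
Next, compare $e_{k-t,k}$ with $\Xi=\alpha\Sigma(z)^{1/2}\sum_{i=k-t}^{k-1}\zeta_i$. By \eqref{eq:good}, the linearization errors contribute at most $\alpha^2\Lambda^Ct\le(r/\beta)^2$. The martingale
\[
\alpha\sum_{i=k-t}^{k-1}\big(\Sigma(y_i)^{1/2}-\Sigma(z)^{1/2}\big)\zeta_i\,\mathbf 1\{|y_i-z|\le2r/\beta\}
\]
obeys the same bound, except with probability $e^{-\Lambda}$. Moreover $(r/\beta)^2\le r$, since $R\le\beta^2$. Thus $\Pi\Xi$ lies within $Cr$ of $\Pi(z-Z_{k-t})$. The Gaussian vector $\Xi$ is independent of $Z_{k-t}$, so this has conditional probability at most $(Cr/(\alpha\sqrt t))^{j(r)}$. This proves \eqref{eq:scale}.

Iterate \eqref{eq:scale} backward from time $T-n$, through the radii $r=\sqrt\alpha\,\beta^{-i}\le R$, $i\geq 0$. There are at most $1/\eta$ of them, and the durations add up to less than $T-n$. The index $j$ contributes a factor $\beta$ for each of these radii up to $\min(R,\beta^2\rho_j(z))$. With $s_j(z)=\max\{\sqrt\alpha,\min(R,\rho_j(z))\}$, we obtain
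\[
\PP\big(Z_{T-n}\in B(z,\sqrt\alpha)\big)\le b_z:=\Lambda^{C/\eta}\beta^{-2d}\prod_{j=0}^{d-1}\frac{\sqrt\alpha}{s_j(z)} .
\]
The additive errors have been absorbed, as $e^{-\Lambda}$ is smaller than any power of $\alpha$.

Let $z$ run over a maximal $\sqrt\alpha$-separated subset of $B(0,R\Lambda^C)$. Round each $s_j(z)$ up to the nearest number $\bar s_j$ of the form $2^{-i}R$. This sorts the points into at most $\Lambda^C$ groups. To count one group, first cover it by $\Lambda^C$ balls of radius $\bar s_{-1}=R$. Then, for $j=0,\dots,d-1$, replace each ball of radius $\bar s_{j-1}$ by $C(\bar s_{j-1}/\bar s_j)^j$ balls of radius $\bar s_j$. This is trivial if $\bar s_j=R$. Otherwise $\rho_j\le\bar s_j$ on the group, and Lemma \ref{le:frames}(1) applies. Each final ball contains at most $C(\bar s_{d-1}/\sqrt\alpha)^d$ points. So the group has at most $\Lambda^C\prod_j(\bar s_j/\sqrt\alpha)$ points, and therefore $\sum_zb_z\le\Lambda^{C/\eta}\beta^{-2d}$.

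In the last block, the transition density is at most $C\alpha^{-d/2}$, and on \eqref{eq:good} the chain moves by at most $\sqrt\alpha\Lambda^C$. We can thus take
\[
\sm(A)=C\alpha^{-d/2}\sum_zb_z\operatorname{Leb}\big(A\cap B(z,\sqrt\alpha\Lambda^C)\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:lower}
Let $\nu$ be the uniform distribution on $B(0,\sqrt\alpha)$. If $f(y)\le\alpha\Lambda$, then $\sK(y,\cdot)\ge\exp(-\Lambda^C)\,\nu$.
\end{lemma}

\begin{proof}
We steer the chain to the origin by increasing $\mu$ in stages, skipping the values at which it could be trapped.

\emph{Step 1: the levels that are not regular.} Let $\ell\le\ell_0$, and take the field $v$ of Lemma \ref{le:levels} for $\tf$, centered at $0$, with $M=\ell/2$. At points of $B_\alpha$ with $|\tf_\mu-\ell|\le\ell/(8C_1)$, we have $|x|^2\le C\ell^{2/p}$, and so
\[
v\cdot\nabla\tf_\mu\ge\ell/2-C_1|\tf_\mu-\ell|-3C_1\mu|x|^2\ge3\ell/8-C\mu\ell^{2/p}.
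\]
Hence, for small $\mu$, every level in $[\mu^{1+1/p},\ell_0]$ is regular for $\tf_\mu$ on $B_\alpha$. Any smaller level is regular unless it is within a factor $2$ of a positive element of $\cB(\tf_\mu,0)$. These elements are semialgebraic functions of $\mu$, so each is asymptotic to a constant times a power of $\mu$. Consequently, there are $\mu_*\in(0,1]$ and finitely many exponents $\theta_i>1$, independent of $\alpha$, with the following property. If $\mu\le\mu_*$ and $\ell\le\ell_0$ is not regular for $\tf_\mu$ on $B_\alpha$, then $|\log\ell-\theta_i\log\mu|\le C$ for some $i$.

\emph{Step 2: the schedule.} Let $h=\alpha\Lambda^{C_3}$ with $C_3$ large. We claim that there is a constant $Q$ such that, for every $\mu\le\mu_*/Q$, some $\mu'\in[2\mu,Q\mu]$ makes all levels in $[h/2,h\mu'/\mu]$ regular for $\tf_{\mu'}$.

Write $\mu'=e^t\mu$ and $b_i=\log h-\theta_i\log\mu$. If $t$ fails because of the exponent $\theta_i$, then
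\[
b_i-C\le\theta_it\le b_i+t+C .
\]
If $t,t'\ge1$ both fail for the same $i$, then $(\theta_i-1)t'\le\theta_it+2C$, so $t'<At$ for a constant $A$. Each exponent therefore excludes at most one of $t=1,A,A^2,\dots$, which proves the claim.

Start from $\mu^{(0)}=h^{1-2/p}$, and use the claim to choose $\mu^{(1)},\dots,\mu^{(J)}$, stopping as soon as $\mu^{(J)}>\mu_*/Q$. Here $0\le J\le C\log(1/\alpha)$. For $i\ge1$, phase $i$ uses $\mu_k=\mu^{(i)}$ for $T_i=\lceil\Lambda^{C_4}/(\alpha\mu^{(i)})\rceil$ steps, with $C_4$ large. Then $\sum_iT_i\le C\Lambda^{C_4}\alpha^{-2}R^2<T-n$. We precede these phases by one with $\mu_k=0$, so that the last phase ends at time $T-n$.

\emph{Step 3: the controlled chain.} Work on the event of Lemma \ref{le:ref}. After the uncontrolled phase, $\tf\le\alpha\Lambda^C$, and hence $\tf_{\mu^{(0)}}\le h$ if $C_3$ is large. Suppose that phase $i$ starts with $\tf_{\mu^{(i-1)}}\le h$. Then $\tf_{\mu^{(i)}}\le h\mu^{(i)}/\mu^{(i-1)}$ at that time. By induction on time, Theorem \ref{thm:ascent} keeps $\tf_{\mu^{(i)}}\le2Qh$, so Lemma \ref{le:ref} continues to apply. In particular $|Z_k|^2\le2Qh/\mu^{(i)}$ during the phase. Lemma \ref{le:descent}, applied to $\alpha\tf_{\mu^{(i)}}$, shows that the phase ends with $\tf_{\mu^{(i)}}\le h$. Therefore, with probability at least $1/2$,
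\[
|Z_{T-n}|^2\le Ch,\qquad\sum_k|2\mu_kZ_k|^2\le C\sum_iT_i\mu^{(i)}h\le\Lambda^C .
\]

\emph{Step 4: removing the control.} Switch the control off as soon as this budget would be exceeded or the chain leaves $B_\alpha$. This changes nothing on the event above. The control shifts the means of the Gaussian increments, and $\Sigma\succeq cI$ on $B_\alpha$. So the relative entropy of the controlled chain with respect to the reference chain is at most $\Lambda^C$. By the entropy inequality, the reference chain satisfies $|Z_{T-n}|^2\le Ch$ with probability at least $\exp(-2\Lambda^C-2)$. From any such point $z$, the Gaussian law $\sG(z,\cdot)$ dominates $c\,e^{-Ch/\alpha}\nu$.
\end{proof}

\subsection{Comparison over One Block}

\begin{definition}
Two probability measures are \emph{$(\eps,\delta)$-close} if, on every measurable set, each is at most $e^\eps$ times the other plus $\delta$.
\end{definition}

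\begin{lemma}\label{le:block}
Let $s=\alpha\Lambda^5$. Start either process \eqref{eq:common} at a point $x_0$ with $f(x_0)\le\alpha\Lambda$, and let $|y-x_0|\le s\Lambda$. Then the law of $X_n+s\zeta$ is $(\sqrt\alpha\Lambda^C,Ce^{-\Lambda})$-close to $\sG(y,\cdot)$.
\end{lemma}

\begin{proof}
We combine a local limit theorem for linear sums with Lindeberg's replacement method.

\emph{Step 1: linear sums.} Put $b=\Lambda^5$ and $A=I-\alpha\nabla^2f(y)$, so that $\|A^{\pm i}\|\le C$ for $i\le n$. For $0\le m\le n$, let
\[
U_m=\sum_{i<m}A^iw(y,\xi_i)+b\zeta,\qquad\tau^2=m+b^2 .
\]
The covariance $\Gamma$ of $U_m$ lies between $c\tau^2I$ and $C\tau^2I$. Let $\varphi$ be the density of $U_m$, and $\varphi_\Gamma$ that of $\mathcal N(0,\Gamma)$. We claim that, for $|x|\le\Lambda\tau$ and $j=0,1,2$,
\begin{equation}\label{eq:llt}
|\nabla^j\varphi(x)-\nabla^j\varphi_\Gamma(x)|\le C\frac{\Lambda^3}{\tau}\Big(\frac\Lambda\tau\Big)^j\varphi_\Gamma(x).
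\end{equation}
Let $M(z)=\E e^{z\cdot U_m}$ and $\theta=\Gamma^{-1}x$, so that $|\theta|\le C\Lambda/\tau$. Fourier inversion gives $\varphi(x)=(2\pi)^{-d}\int M(z)e^{-z\cdot x}\,dt$, where $z=\theta+\mathrm it$. For $|t|\le c$, expansion of the cumulant generating function gives
\[
M(z)e^{-z\cdot x}=\exp\Big(-\tfrac12x^\top\Gamma^{-1}x-\tfrac12t^\top\Gamma t+O\big(\Lambda^3/\tau+\tau^2|t|^3\big)\Big).
\]
If $c$ is small, the cubic error is at most $t^\top\Gamma t/4$. So this range contributes $\varphi_\Gamma(x)(1+O(\Lambda^3/\tau))$. For $|t|>c$, we use $|M(z)|\le M(\theta)e^{-b^2|t|^2/2}$. The relative contribution of this range is smaller than any power of $\alpha$. Each derivative in $x$ inserts a factor $-z$ in the integral, and \eqref{eq:llt} follows.

For the tails, we differentiate the Gaussian factor in the convolution that defines $\varphi$. The Cauchy--Schwarz inequality then gives
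\begin{equation}\label{eq:tail}
\int_{|x|>\Lambda\tau}|\nabla^j\varphi|\le C\,\PP(|U_m|>\Lambda\tau)^{1/2}\le Ce^{-c\Lambda^2}.
\end{equation}

\emph{Step 2: replacement.} Fix a Borel set $F$. Write $\Psi=\Psi_y$ and $\tau_k^2=n-k+b^2$, and define
\[
u_k(z)=e^{-\Lambda}+\PP\big(\Psi^{n-k}(z)+\alpha U_{n-k}\in F\big).
\]
Then $u_k(z)=\E u_{k+1}(\Psi(z)+\alpha w(y,\xi))$. By \eqref{eq:llt} and \eqref{eq:tail},
\begin{equation}\label{eq:logder}
|\nabla^ju_k|\le C\Big(\frac{\Lambda}{\alpha\tau_k}\Big)^ju_k,\qquad j=1,2 .
\end{equation}
In particular, a shift by $\alpha v$ changes $\log u_k$ by at most $|v|$. It follows that $u_{k+1}(\Psi(z))\le Cu_k(z)$. It also follows that the function
\[
v\longmapsto u_{k+1}(\Psi(z)+\alpha v)-\alpha\nabla u_{k+1}(\Psi(z))\cdot v
\]
has gradient of norm at most $C(\Lambda/\tau_k)^2|v|e^{|v|}u_k(z)$. The vectors $w(z,\xi)$ and $w(y,\xi)$ have mean zero and norm at most $\kappa$, and they differ by at most $\kappa|z-y|$. Therefore
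\begin{equation}\label{eq:swap}
\E u_{k+1}\big(\Psi(z)+\alpha w(z,\xi)\big)=\big(1+O(\Lambda^2|z-y|/\tau_k^2)\big)\,u_k(z).
\end{equation}

Write $X_{k+1}=\Psi(X_k)+\alpha w(X_k,\xi_k)+r_k'$, so that $r_k'=r_k+O(\alpha|X_k-y|^2)$. Let $E_k$ be the event that $|X_i-y|\le\sqrt\alpha\Lambda^2$ for $i\le k$ and $|r_i'|\le\alpha^2\Lambda^5$ for $i<k$. Since $|\nabla f(x_0)|\le C\sqrt{\alpha\Lambda}$, martingale concentration and Gronwall's inequality give $\PP(E_n)\ge1-e^{-\Lambda}$. By \eqref{eq:logder}, \eqref{eq:swap} and $u_k\le2$,
\[
\E[u_{k+1}(X_{k+1});E_{k+1}]=e^{O(\eps_k)}\,\E[u_k(X_k);E_k]+O\big(\PP(E_k\setminus E_{k+1})\big),
\]
where $\eps_k=\Lambda^6(\alpha/\tau_k+\sqrt\alpha/\tau_k^2)$. These numbers add up to $O(\sqrt\alpha\Lambda^7)$. By \eqref{eq:logder}, the same bound holds for $|\log u_0(x_0)-\log u_0(y)|$. Hence
\[
\PP(X_n+s\zeta\in F)=e^{O(\sqrt\alpha\Lambda^7)}\,\PP\big(\Psi^n(y)+\alpha U_n\in F\big)+O(e^{-\Lambda}).
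\]

Finally, take $m=n$ in Step 1. The measure $\sG(y,\cdot)$ is the law of $\Psi^n(y)+\alpha\mathcal N(0,\Gamma-b^2I)$. For $|x|\le\Lambda\tau$, the densities $\varphi_\Gamma$ and $\varphi_{\Gamma-b^2I}$ have ratio $1+O(\Lambda^2b^2/n)$. Now \eqref{eq:llt}, \eqref{eq:tail} and the Gaussian tail bound complete the proof.
\end{proof}

To pass from one block to many, we use the advanced composition theorem of Dwork, Rothblum and Vadhan; see \cite[Theorem 3.20]{DR}.

\begin{proposition}\label{prop:comp}
Consider two random sequences indexed by $0,\dots,k$ with the same initial law. Suppose that, for every history, their conditional laws for the next term are $(\eps,\delta)$-close. Then, for every $\delta'\in(0,1)$, their joint laws are $(\eps',k\delta+\delta')$-close, where $\eps'=\eps\sqrt{2k\log(1/\delta')}+k\eps(e^\eps-1)$.
\end{proposition}

\subsection{Stability of Stationary Distributions}

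Under condition (b) below, the usual Doeblin argument loses a factor $e^S$. Condition (c) reduces this loss to about $NS$.

\begin{lemma}\label{le:stability}
Let $\sK$ be a Markov kernel. For $i=1,2$, let $Q_i$ be the law of a pair whose two marginals both equal $\pi_i$. Let $0<\eps<1/2$, $S,N\ge1$ and $\delta\le\eps^2e^{-S}$. Suppose that there are a probability measure $\nu$ and a measure $\sm$ of mass at most $N$ such that, for $i=1,2$:
\begin{enumerate}[(a)]
\item $Q_i$ is $(\eps,\delta)$-close to $\pi_i\otimes\sK$.
\item $\sK(y,\cdot)\ge e^{-S}\nu$ for $y$ outside a set of $\pi_i$-measure at most $\eps$.
\item $\sK(y,\cdot)\le\sm(\cdot)+1/4$ for $y$ outside a set of $\pi_i$-measure at most $\delta$.
\end{enumerate}
Then $d_{\rm TV}(\pi_1,\pi_2)\le C\eps N(S+\log(1/\eps))$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. Let $\pi=(\pi_1+\pi_2)/2$, $Q=(Q_1+Q_2)/2$ and $u=d\pi_1/d(\pi_1+\pi_2)$. Then $Q$ is $(\eps,\delta)$-close to $\pi\otimes\sK$. Under $Q$, let $U$ and $U'$ be the values of $u$ at the two coordinates. Define
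\[
\chi_t=\mathbf 1\{U>t\}-\mathbf 1\{U'>t\},\qquad\phi(t)=\E|\chi_t| .
\]
Since each $Q_i$ has equal marginals, $Q_i(\chi_t)=0$. Therefore
\[
\E\big[|U-t|\,|\chi_t|\big]=\E[(U-t)\chi_t]=\tfrac12\big(Q_2(U\chi_t)-Q_1((1-U)\chi_t)\big).
\]
The right side vanishes if each $Q_i$ is replaced by $\pi_i\otimes\sK$, because $u\pi_2=(1-u)\pi_1$. Applying (a) to positive and negative parts, we see that it is at most $2\eps\phi(t)+2\delta$.

Let $J$ be the interval of all $t$ for which both $\PP(U\le t)$ and $\PP(U>t)$ are at least $2\eps$. For $t\in J$, condition (b) gives $(\pi\otimes\sK)(\chi_t\ne0)\ge\eps e^{-S}$. Hence $\phi(t)\ge\eps e^{-S}/2$ and $\delta\le2\eps\phi(t)$. We conclude that
\begin{equation}\label{eq:flux}
\E\big[|U-t|\,|\chi_t|\big]\le6\eps\phi(t),\qquad t\in J .
\end{equation}
By Markov's inequality, $\PP(|U-t|\le12\eps)\ge\phi(t)/2$.

Consider a grid of spacing $\Delta=384\eps$. Call a grid point $t$ \emph{heavy} if $\sm(|u-t|\le\Delta)>1/4$. There are at most $12N$ heavy points. Suppose that $t$ is not heavy and $t\pm\Delta\in J$. By (c) and then (a),
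\[
\PP\big(|U-t|\le12\eps,\ |U'-t|>\Delta\big)\ge e^{-\eps}\big(\phi(t)/4-2\delta\big)\ge\phi(t)/8 .
\]
On this event, one of the levels $t\pm\Delta$ is crossed from a distance at least $\Delta/2$. Using \eqref{eq:flux} at these two levels, we get
\[
\phi(t-\Delta)+\phi(t+\Delta)\ge4\phi(t).
\]
So $\phi$ at least doubles at a neighboring grid point. But $\eps e^{-S}/2\le\phi\le1$ on $J$. Every grid point of $J$ is therefore within $C(S+\log(1/\eps))$ steps of a heavy point or of an end of $J$. It follows that $J$ has length $|J|\le C\eps N(S+\log(1/\eps))$.

With probability at least $1-4\eps$, the variable $U$ lies in a fixed closed interval of length $|J|$ (a point if $J$ is empty). Since $\E U=1/2$, we obtain $d_{\rm TV}(\pi_1,\pi_2)=\E|2U-1|\le4(|J|+4\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (2) and (3)}

We choose three powers of $\log(1/\alpha)$ in turn, none depending on $\eta$. By Lemma \ref{le:confine}, there is $\Lambda_0$ such that both stationary laws satisfy $\PP(f>\alpha\Lambda_0/2)\le\alpha$. By Lemma \ref{le:lower}, there is $S\ge\Lambda_0$ such that $\sK(y,\cdot)\ge e^{-S}\nu$ whenever $f(y)\le\alpha\Lambda_0$. By Lemma \ref{le:confine} again, there is $\Lambda\ge S^2$ such that both laws satisfy $\PP(f>\alpha\Lambda/2)\le e^{-S^2}$. Put $s=\alpha\Lambda^5$ and $\delta_1=2e^{-S^2}$. This choice of $s$ defines the exponent $a$, and part (1) holds with it.

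Run either process in stationarity, and let $Y_i=X_{in}+s\zeta_i'$, with independent standard normal vectors $\zeta_i'$. This sequence is stationary. Outside an event $F_i$ of probability at most $\delta_1$, we have $f(X_{in})\le\alpha\Lambda/2$ and $|\zeta_i'|\le\Lambda$. Then also $f(Y_i)\le f(X_{in})+\alpha$.

Condition on the process up to time $in$ and on $\zeta_0',\dots,\zeta_i'$. Off $F_i$, Lemma \ref{le:block} shows that the law of $Y_{i+1}$ is $(\eps_0,C\delta_1)$-close to $\sG(Y_i,\cdot)$, where $\eps_0=\sqrt\alpha\Lambda^C$. If we condition only on $Y_0,\dots,Y_i$, the second parameter grows by at most $\PP(F_i\mid Y_0,\dots,Y_i)$. By Markov's inequality, it is then at most $2\sqrt{\delta_1}$, except for histories of probability at most $\sqrt{\delta_1}$. On these histories, replace the conditional law by $\sG(Y_i,\cdot)$. This changes the law of $(Y_0,\dots,Y_{T/n})$ by at most $T\sqrt{\delta_1}$ in total variation.

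Now apply Proposition \ref{prop:comp} with $k=T/n\le2\alpha^{-1}R^2\beta^{-2}$ and $\delta'=\delta_1$. Let $\pi$ be the law of $Y_0$. Since $\eps_0\sqrt k\le\Lambda^CR/\beta$, the law of $(Y_0,Y_{T/n})$ is $(\eps,\delta)$-close to $\pi\otimes\sK$, with
\[
\eps=R\beta^{-2},\qquad\delta=CT\sqrt{\delta_1}\le\eps^2e^{-S}.
\]
This is condition (a) of Lemma \ref{le:stability}, for both processes. Condition (b) holds by the choice of $\Lambda_0$ and $S$. Condition (c) holds by Lemma \ref{le:upper}, with $N=\beta^{-2d-1}$. Therefore
\[
d_{\rm TV}\big(X^{(\alpha)}+s\zeta,\ \hat X^{(\alpha)}+s\zeta\big)\le CRS\beta^{-2d-3}\le\alpha^{1/p-(2d+4)\eta}.
\]
Since $\eta$ is arbitrary, part (2) follows.

For part (3), let $A$ be convex. For either process, $\mathbf 1\{X_n\in A\}=\mathbf 1\{Y_1\in A\}$, unless $|\zeta_1'|>\Lambda$ or $Y_1$ is within $s\Lambda$ of $\partial A$. By Lemma \ref{le:block}, the law of $Y_1$ is within $C\eps_0$, in total variation, of a mixture of Gaussian laws with covariance at least $c\alpha I$. Each of these gives mass at most $Cs\Lambda/\sqrt\alpha$ to the $s\Lambda$-neighborhood of the boundary of a convex set \cite[Section 3]{BR}. So removing the smoothing costs at most $\sqrt\alpha\Lambda^C$. As $p\ge2$, part (3) follows from part (2) with $\eta/2$ in place of $\eta$. \qed

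\section{Conclusion}\label{sec:conclusion}

We have shown that, at a unique critical point of finite order, the stationary distribution of constant stepsize SGD is asymptotically that of the diffusion with the same noise covariance. This justifies the Euler--Maruyama picture of \cite{CMM} without convexity, including cases where the scaling rule proposed there fails. The theorem does not assert that the diffusion has a scaling limit; it reduces that question to one about $f$ and $\Sigma$ alone. We have not treated minimizers that are not isolated, or stochastic approximation with a drift that is not a gradient. Theorem \ref{thm:ascent} already applies in the first case. The second would require a substitute for it.

\end{document}
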